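\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,enumitem}
\usepackage[margin=1.05in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\LIM}{LIM}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bV}{\mathbb{V}}
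\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\oo}{\mathbf{o}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Stabilizable parabolic systems with stationary randomness and path-dependence and a weak KAM theory for stochastic Hamilton-Jacobi equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the long-time behavior of the stochastic path-dependent Hamilton-Jacobi equations introduced by Qiu and Yang. The coefficients are bounded, Lipschitz in the path, stationary and ergodic in time, and merely measurable in $\omega$. The linear part is stable, and the nonlinear system can be stabilized by finitely many actuators with quadratic cost. For control problems and for zero-sum games, we prove that the ergodic equation has an adapted stationary solution, in the sense of dynamic programming, on the given probability space. If the remote past is trivial, as in a Brownian filtration, then the normalized value functions form a relatively compact set in mean square and are asymptotically almost periodic in the horizon. For control problems we also prove that the vanishing discount approximation converges. Finally, for control problems in a Brownian filtration with a generic random running cost, the stationary solution is unique up to normalization and attracts all normalized value functions, and nearly optimal trajectories follow a single adapted turnpike.
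\end{abstract}

\section{Introduction}
The aim of this paper is to describe what happens to the stochastic path-dependent Hamilton-Jacobi (SPHJ) equations of Qiu and Yang \cite{QY} when the horizon tends to infinity. The distinctive feature of these equations is that the coefficients are only measurable in $\omega$. On a long horizon this removes the compactness on which ergodic control and weak KAM theory are built. We show that the basic theorems of these theories hold nevertheless.

Let $(\Omega,\sF,\bP)$ carry an ergodic flow $(\vt_t)_{t\in\bR}$ and a filtration $\sF_t=\vt_t^{-1}\sF_0$. The main example is the shift of a two-sided Wiener process $W$. Let $\bV\subseteq\bH\subseteq\bV^*$ be a Gelfand triple with compact embedding. Consider the cost
\begin{equation}\label{cost}
E\left[\int_0^T\Big(f(t,X_t,\theta(t),\gamma(t))+\frac12|\zeta(t)|^2\Big)dt+g(\vt_T\omega,X_T)\right],
\end{equation}
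subject to
\begin{equation}\label{state}
\frac{dX(t)}{dt}=AX(t)+\beta(t,X_t,\theta(t),\gamma(t))+B\zeta(t),\qquad X_0=x.
\end{equation}
Here $X_t=(X(t+r))_{r\le0}$ is the history of the state, the linear operator $A:\bV\to\bV^*$ is coercive and stable, and $\beta,f$ depend on $(\omega,t)$ through $\vt_t\omega$. All controls are adapted. The minimizing player chooses $\theta$ in a compact set $U$ and $\zeta$ in $\bR^n$. An opponent chooses $\gamma$ in a compact set $\Gamma$. We speak of the \emph{control case} when $\Gamma$ is a single point. If also $n=0$, then \eqref{cost}--\eqref{state} is a stationary version of the problem in \cite{QY}.

We assume that $\beta$ and $f$ are bounded and Lipschitz in a fading memory norm, and that a linear feedback through $B$ makes \eqref{state} contractive; see $(\cA1)$ and $(\cA2)$ below. Because the embedding is compact, finitely many actuators always suffice for this, however large the Lipschitz constant of $\beta$ is. If that constant is small, one may take $n=0$.

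\begin{exam}\label{example}
Let $\cO\subset\bR^d$ be a bounded smooth domain, $\bH=L^2(\cO)$ and $\bV=W_0^{1,2}(\cO)$, and let $e_1,e_2,\dots$ be the Dirichlet eigenfunctions. Consider
\[
d\tilde X(t)=\Big(\Delta\tilde X(t)+b\big(\tilde X(t),\tilde X(t-1)\big)+\sum_{i=1}^n\zeta_i(t)e_i\Big)dt+d\eta(t),
\]
where $b:\bR^2\to\bR$ is bounded and Lipschitz. The noise $\eta$ may be, for instance, a finite sum of fractional Brownian motions of arbitrary Hurst indices multiplied by eigenfunctions, written as moving averages of $W$. As in \cite[Example 1.1]{QY}, the noise can be moved into the coefficients. The process $Z(t)=\int_{-\infty}^te^{(t-s)\Delta}d\eta(s)$ is stationary and adapted, and $X=\tilde X-Z$ solves an equation of the form \eqref{state}. Our assumptions hold for every bounded Lipschitz running cost once $n$ is large enough. The uncontrolled equation may have many unstable equilibria, the cost need not be convex, and the noise may be degenerate or have long memory.
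\end{exam}

The value function of \eqref{cost}--\eqref{state} is a random field $V_T(t,x)$. In a Brownian filtration it is associated with the SPHJ equation
\begin{equation}\label{SPHJ}
-dV_T(t,x)=\cH(t,x,\nabla V_T(t,x))\,dt-\psi(t,x)\,dW(t),\qquad V_T(T,\cdot)=g\circ\vt_T,
\end{equation}
where the differential is taken along the horizontal extension of the path, $\nabla$ is the vertical derivative, and
\[
\cH(t,x,p)=\langle Ax(0),p\rangle-\frac12|B^*p|^2+\sup_{v'\in\Gamma}\inf_{v\in U}\big\{\langle\beta(t,x,v,v'),p\rangle+f(t,x,v,v')\big\}.
\]
For games, $\cH$ is in general neither convex nor concave in $p$. The corresponding ergodic equation is
\begin{equation}\label{ergodic}
-du(t,x)=\big[\cH(t,x,\nabla u(t,x))-c(t)\big]dt-\psi(t,x)\,dW(t),\qquad t\in\bR,
\end{equation}
in which $u(t,\cdot)=u\circ\vt_t$ and $c(t)=c\circ\vt_t$ are required to be stationary and adapted. As is customary in weak KAM theory, we understand \eqref{ergodic} through dynamic programming (Definition \ref{def-sol}). This makes sense in any filtration, and no viscosity characterization is used or claimed. Under $(\cA1)$ and $(\cA2)$ we prove the following, where $\oo$ denotes the zero path.

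\begin{enumerate}[label=(\roman*)]
\item For games, and in particular in the control case, \eqref{ergodic} has a stationary solution $(u,c)$ on the given filtered space. It determines $V_T(0,x)$ up to an error bounded in $T$, and $V_T(0,x)/T\to E[c]$ (Theorem \ref{thm-exist}).
\item If $\bigcap_t\sF_t$ is trivial then, again for games, the fields $V_T(0,\cdot)-V_T(0,\oo)$ converge in mean square along a subsequence of any sequence of horizons tending to infinity. They are asymptotic to an almost periodic function of $T$ (Theorem \ref{thm-ap}). Convergence may fail, and the theorem is false for a controller who sees the future (Example \ref{ex-rot}).
\item In the control case, the normalized discounted values converge in mean square to a stationary solution as the discount vanishes, without passing to a subsequence (Theorem \ref{thm-disc}).
\item In the control case with a Brownian filtration, for a residual set of random Lipschitz potentials added to $f$, the normalized stationary solution is unique and is the limit of $V_T(0,\cdot)-V_T(0,\oo)$ for every Lipschitz terminal cost. Moreover, all nearly optimal trajectories follow one stationary adapted process on time average (Theorem \ref{thm-gen}).
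\end{enumerate}

Stochastic Hamilton-Jacobi-Bellman equations go back to Peng \cite{Peng}. For their finite horizon theory see \cite{Qiu22,Qiu26,QY,QZ}, and for deterministic path-dependent equations on a Gelfand triple see \cite{BGK,BK}. For autonomous deterministic equations on compact manifolds, the existence of stationary solutions is due to Lions, Papanicolaou and Varadhan \cite{LPV} and to Fathi \cite{Fathi}. The convergence of the discounted solutions was proved by Davini, Fathi, Iturriaga and Zavidovique \cite{DFIZ}, and the generic uniqueness of minimizing measures by Ma\~n\'e \cite{Mane}. Statements (i), (iii) and (iv) are the counterparts of these results.

Ergodic control of Markovian stochastic evolution equations was treated under dissipativity in \cite{FHT}, and with nondegenerate noise in \cite{DHT,HMR}. A path-dependent ergodic backward equation is studied in \cite{LLT}. With random coefficients, the closest works known to us concern linear-quadratic problems: Guatteri and Masiero \cite{GM}, and Lin and Touzi \cite{LT}, in whose ergodic equation the constant is also replaced by a process. Those works rest on Riccati equations. Stationary solutions of \emph{forward} randomly forced equations were constructed in \cite{EKMS,IK} for convex Hamiltonians and nondegenerate forcing; there the optimization is carried out for each $\omega$ separately. Turnpike theorems in stationary environments are classical for convex models \cite{AE}, and generic turnpike theorems for deterministic problems are the subject of \cite{Zas}. We know of no earlier result of the kinds (i)--(iv) for nonlinear adapted problems with merely measurable stationary coefficients, even in finite dimensions.

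There are three obstacles. First, the a priori estimates give compactness in $x$ for each $\omega$, and none in $\omega$. Weak limits in $\omega$ do not commute with $\cH$, and limits in law live on a larger probability space. Topological fixed point theorems fail for random dynamical systems \cite{OO}, and for Hamiltonians that are stationary in space, correctors need not exist \cite{LS}. We observe that the dynamic programming semigroup does not expand the mean square of the oscillation. Compactness for each $\omega$ then suffices for a metric fixed point argument in the spirit of Kirk \cite{Kirk}. Second, nonexpansiveness does not make orbits compact. Here adaptedness helps: conditional expectation dissipates the mean square oscillation unless the oscillation is determined by the remote past. This gives strong compactness in $\omega$ with no regularity in $\omega$ and no mixing rate (Proposition \ref{prop-compact}). Third, deterministic problems may have optimal cycles that survive all small deterministic perturbations. We show that the phase of such a cycle can be tied to the noise at arbitrarily small cost.

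The paper is organized as follows. Section 2 contains the assumptions and the definition of stationary solutions. In Section 3 we derive a Lipschitz estimate that is uniform in the horizon and prove existence. Section 4 treats the large horizon and vanishing discount limits, and Section 5 generic uniqueness. The appendix contains the proofs of Lemma \ref{lem-state} and Proposition \ref{prop-dpp}.

\section{Preliminaries and definition of stationary solution}
\subsection{Preliminaries}
The maps $\vt_t:\Omega\to\Omega$, $t\in\bR$, form an ergodic group of measure preserving transformations, jointly measurable in $(t,\omega)$. The $\sigma$-algebra $\sF_0\subseteq\sF$ contains the null sets of $\sF$, and $\sF_t=\vt_t^{-1}\sF_0$ increases with $t$. A process is called adapted if it is jointly measurable and adapted. We write $E_t=E[\,\cdot\,|\sF_t]$ and
\begin{equation}\label{Pt}
P_t\eta=E_0[\eta\circ\vt_t]=(E_{-t}\eta)\circ\vt_t,\qquad t\ge0.
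\end{equation}
For $\eta\in L^2$ we have $E|\eta\circ\vt_t-\eta|^2=E\int_0^1|\eta\circ\vt_{s+t}-\eta\circ\vt_s|^2ds\to0$ as $t\to0$.

By the \emph{Brownian environment} we mean the canonical space of a two-sided Wiener process $W$ with finitely or countably many components. There $\vt_t\omega=\omega(t+\cdot)-\omega(t)$, and $\sF_0$ is generated by $W(s)$, $s\le0$, and the null sets. In this case $\bigcap_t\sF_t$ is trivial. The choice $\sF_0=\sF$ is also allowed in general, and describes players who know the future.

The separable reflexive Banach space $\bV$ is densely and compactly embedded in the Hilbert space $\bH$, whose norm is $|\cdot|$. The operator $A:\bV\to\bV^*$ is linear and bounded, and $\langle Az,z\rangle\le-c_2\|z\|_{\bV}^2$ for some $c_2>0$. Fix $\kappa>0$ with $\langle Az,z\rangle\le-\kappa|z|^2$. Then $A$ generates an analytic semigroup on $\bH$, with $\|e^{tA}\|\le e^{-\kappa t}$ and $e^{tA}$ compact for $t>0$. The path space is the separable Banach space
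\[
\Lambda=\Big\{x\in C((-\infty,0];\bH):\lim_{r\to-\infty}e^{\kappa r}x(r)=0\Big\},\qquad\|x\|=\sup_{r\le0}e^{\kappa r}|x(r)|.
\]
Evolution equations are solved in the mild sense. If $z'=Az+h$ on $[s,t]$, then the identity $e^{\kappa t}\|z_t\|=\sup_{r\le t}e^{\kappa r}|z(r)|$ and variation of constants give
\begin{equation}\label{basic}
\|z_t\|\le e^{-\kappa(t-s)}\|z_s\|+\int_s^te^{-\kappa(t-r)}|h(r)|\,dr.
\end{equation}
In analogy with the compact path sets of \cite{BK,QY}, put for $k>0$
\[
\Lambda^k=\Big\{x\in\Lambda:\ x(r)=\int_{-\infty}^re^{(r-s)A}h(s)\,ds\ \text{ for all }r\le0,\text{ for some measurable }h\text{ with }|h|\le k\Big\}.
\]
Let $U,\Gamma$ be compact metric spaces, let $n\ge0$, and let $B:\bR^n\to\bH$ be linear. The following assumptions are in force throughout.

\medskip
\noindent$(\cA1)$ The maps $\beta:\Omega\times\Lambda\times U\times\Gamma\to\bH$ and $f:\Omega\times\Lambda\times U\times\Gamma\to\bR$ are $\sF_0\otimes\mathcal B(\Lambda\times U\times\Gamma)$-measurable. There are constants $0\le L_0\le L$, $L>0$, such that $|\beta|,|f|\le L$ and, uniformly in the other variables, $\beta$ is $L_0$-Lipschitz and $f$ is $L$-Lipschitz in $x\in\Lambda$. We write $\beta(t,\cdot)=\beta(\vt_t\omega,\cdot)$ and $f(t,\cdot)=f(\vt_t\omega,\cdot)$.

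\medskip
\noindent$(\cA2)$ There is a bounded linear map $F:\bH\to\bR^n$ such that
\[
\langle(A-BF)z,z\rangle\le-(L_0+\kappa)|z|^2,\qquad z\in\bV.
\]

\begin{rmk}
Assumption $(\cA2)$ does not involve $f$, and for every $L_0$ it can be met with a finite $n$. Indeed, let $(e_i)$ be an orthonormal basis of $\bH$, and put $B\zeta=\sum_{i\le n}\zeta_ie_i$ and $F=(L_0+\kappa)B^*$. By compactness of the embedding, $(L_0+\kappa)|z-BB^*z|^2\le c_2\|z\|_\bV^2$ for large $n$, and $(\cA2)$ follows. Feedbacks of this kind are used in \cite{AT}.
\end{rmk}

\subsection{Definition of stationary solutions}
For a random field $g$ on $\Lambda$, let $[g]$ be the essential supremum of its Lipschitz constant. Let $\cL_t$ be the space of $\sF_t\otimes\mathcal B(\Lambda)$-measurable fields with $[g]<\infty$ and $g(\oo)\in L^\infty$, and put $\cL=\cL_0$. We write
\[
\overline g=g-g(\oo),\qquad \|g\|_*=\Big(E\sup_{x\in\Lambda}\frac{|g(x)|^2}{(1+\|x\|)^2}\Big)^{1/2}.
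\]

Controls on $[s,t]$ are adapted processes $\theta,\gamma,\zeta$ with values in $U,\Gamma,\bR^n$, the paths of $\zeta$ being square integrable. For given controls and $X_s=x\in\Lambda$, Picard iteration for each $\omega$ yields a unique solution $X$ of \eqref{state}, and it is adapted. The running cost along it is denoted by
\[
\ell(r)=f(r,X_r,\theta(r),\gamma(r))+\tfrac12|\zeta(r)|^2.
\]
A \emph{strategy} is a map $\alpha:\gamma\mapsto(\theta,\zeta)$ with the following property for every $r\in[s,t]$: almost surely on the event that $\gamma=\gamma'$ a.e.\ on $[s,r]$, we have $\alpha[\gamma]=\alpha[\gamma']$ a.e.\ on $[s,r]$. In the control case a strategy is just a control. For $g\in\cL_t$ and a discount rate $\delta\in[0,1]$, set
\begin{align*}
J(x;\alpha,\gamma)&=E_s\Big[\int_s^te^{-\delta(r-s)}\ell(r)\,dr+e^{-\delta(t-s)}g(X_t)\Big],\\
S^\delta_{s,t}g(x)&=\essinf_\alpha\,\esssup_\gamma J(x;\alpha,\gamma).
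\end{align*}
By \eqref{basic} and Young's inequality, the variable under $E_s$ is bounded below, so $J$ is well defined with values in $(-\infty,\infty]$. We write $S^{\delta,R}_{s,t}$ for the same operator under the constraint $|\zeta|\le R$, so that $S^{\delta,\infty}_{s,t}=S^\delta_{s,t}$. For $g\in\cL$ put
\[
S^{\delta,R}_tg=S^{\delta,R}_{0,t}(g\circ\vt_t),\qquad S_t^\delta=S_t^{\delta,\infty},\qquad S_t=S_t^0,\qquad S_{s,t}=S^0_{s,t}.
\]
The value function in \eqref{SPHJ} is $V_T(t,\cdot)=S_{t,T}(g\circ\vt_T)$. In particular, $V_T(0,\cdot)=S_Tg$.

\begin{defn}\label{def-sol}
A pair $(u,c)\in\cL\times L^\infty(\sF_0)$ is a \emph{stationary solution} of \eqref{ergodic} if
\[
S_tu=u+E_0\int_0^tc\circ\vt_r\,dr\qquad\text{for all }t\ge0.
\]
\end{defn}

Thus on every bounded interval the field $u\circ\vt_t$ is the value function of the problem with running cost $\ell(t)-c\circ\vt_t$ and with the field itself as terminal cost.

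\begin{rmk}
It is natural to allow $c$ to be random. If $f$ depends only on $\omega$, then $(0,f)$ is a stationary solution. A solution with constant $c$ would force $E_0\int_0^T(f\circ\vt_r-c)\,dr$ to stay bounded as $T\to\infty$, which is a restriction on the memory of $f$.
\end{rmk}

\section{Existence of the stationary solution}
\subsection{Some auxiliary results}
Unless stated otherwise, constants $C$ depend only on $\kappa,L,\|B\|,\|F\|$.

\begin{lem}\label{lem-state}
Let $X,Y$ solve \eqref{state} from $X_s=x$ and $Y_s=y$, with the same $\theta,\gamma$ and with controls $\zeta,\zeta'$ respectively. For $t\ge s$ the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\|X_t-Y_t\|\le e^{L(t-s)}\big(\|x-y\|+\|B\|\int_s^t|\zeta-\zeta'|\,dr\big)$.
\item If $\zeta'=\zeta$, then $\|X_t-Y_t\|\le e^{-\kappa(t-s)}\|x-y\|+2L/\kappa$.
\item If $\zeta'(r)=\zeta(r)-F(Y(r)-X(r))$, then $\|X_t-Y_t\|\le e^{-\kappa(t-s)}\|x-y\|$.
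\item The set $\Lambda^k$ is compact and contains $\oo$. Its paths are bounded by $k/\kappa$ and have a common modulus of continuity. If $|\zeta|\le R$ and $k=L+\|B\|R$, then $\dist(X_t,\Lambda^k)\le e^{-\kappa(t-s)}\dist(x,\Lambda^k)$.
\end{enumerate}
\end{lem}

\begin{prop}\label{prop-dpp}
Let $\delta\in[0,1]$, $R\in(0,\infty]$, $s\le r\le t$ and $g\in\cL_t$.
\begin{enumerate}[label=(\roman*)]
\item $S^{\delta,R}_{s,t}g$ has a version in $\cL_s$, and $[S^{\delta,R}_{s,t}g]\le e^{L(t-s)}(1+[g])$.
\item For $x\in\Lambda$ and $\eps>0$ there is an $\eps$-optimal strategy, that is, a strategy $\alpha$ such that $J(x;\alpha,\gamma)\le S^{\delta,R}_{s,t}g(x)+\eps$ a.s.\ for every $\gamma$. For every strategy $\alpha$ there is $\gamma$ such that $J(x;\alpha,\gamma)\ge S^{\delta,R}_{s,t}g(x)-\eps$ a.s.
\item $S^{\delta,R}_{s,t}=S^{\delta,R}_{s,r}S^{\delta,R}_{r,t}$. For $h\in\cL$ we have $S^{\delta,R}_{s,t}(h\circ\vt_t)=(S^{\delta,R}_{t-s}h)\circ\vt_s$. Hence $(S^{\delta,R}_t)_{t\ge0}$ is a semigroup on $\cL$. It satisfies $S_t^{\delta,R}(h+\eta)=S_t^{\delta,R}h+e^{-\delta t}P_t\eta$ for $\eta\in L^\infty(\sF_0)$.
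\item In the control case with $R<\infty$, along every trajectory with $|\zeta|\le R$ that starts at or before time $s$,
\[
S^{\delta,R}_{s,t}g(X_s)\le E_s\Big[\int_s^te^{-\delta(q-s)}\ell(q)\,dq+e^{-\delta(t-s)}g(X_t)\Big].
\]
\end{enumerate}
\end{prop}

Both proofs are postponed to the appendix. The bound in Proposition \ref{prop-dpp} (i) grows with the horizon. We now replace it by a uniform one.

\begin{prop}\label{prop-lip}
There are $C_*,\nu>0$, depending only on $\kappa,L,\|B\|,\|F\|$, such that
\begin{equation}\label{lip}
[S^\delta_tg]\le C_*\big(1+e^{-\nu t}[g]\big),\qquad g\in\cL,\ t\ge0,\ \delta\in[0,1].
\end{equation}
For each $M>0$ there is $R<\infty$, depending only on $M$ and the same constants, such that $S_t^\delta g=S_t^{\delta,R}g$ for all $t\ge0$ and $\delta\in[0,1]$ whenever $[g]\le M$.
\end{prop}

\begin{proof}
\textbf{Step 1.} Suppose that $|g(x)-g(y)|\le a+b\|x-y\|$ for all $x,y$, with constants $a,b\ge0$. We claim that
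\begin{equation}\label{onestep}
[S_1^\delta g]\le e^{-\kappa}[g]+C(1+\sqrt a+b).
\end{equation}
Fix $x$. Let $z\in\Lambda$ be the history at time $1$ of the solution of $z'=Az$ started from $x$, and put $m=e^{-\delta}P_1(g(z))$. Write $|\zeta|_2$ for the norm in $L^2(0,1)$. By \eqref{basic}, every trajectory from $x$ satisfies $\|X_1-z\|\le C(1+|\zeta|_2)$. Taking $\zeta=0$ gives $S_1^\delta g(x)\le m+C(1+a+b)$. On the other hand, Young's inequality gives, for all $\alpha$ and $\gamma$,
\[
J(x;\alpha,\gamma)\ge m+\frac1{4e}E_0|\zeta|_2^2-C(1+a+b^2).
\]
So if $\alpha$ is $\eps$-optimal at $x$ with $\eps\le1$, then $E_0|\zeta|_2\le C(1+\sqrt a+b)$ for every $\gamma$.

Starting from $y$, use the same $\theta$ and the feedback of Lemma \ref{lem-state} (iii). This defines a strategy $\alpha'$ with $|\zeta'-\zeta|\le\|F\|\|x-y\|$. Therefore
\[
J(y;\alpha',\gamma)\le J(x;\alpha,\gamma)+\big(L+e^{-\kappa}[g]+\|F\|\,E_0|\zeta|_2\big)\|x-y\|+\tfrac12\|F\|^2\|x-y\|^2.
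\]
Letting $\eps\to0$, we get
\[
S_1^\delta g(y)-S_1^\delta g(x)\le\big(e^{-\kappa}[g]+C(1+\sqrt a+b)\big)\|x-y\|+C\|x-y\|^2.
\]
Subdividing the segment from $x$ to $y$ removes the last term and proves \eqref{onestep}.

\textbf{Step 2.} Let $M_j=[S_j^\delta g]$. Using the same strategy from $x$ and from $y$, Lemma \ref{lem-state} (ii) gives
\[
|S_j^\delta g(x)-S_j^\delta g(y)|\le2Lj+2LM_0/\kappa+e^{-\kappa j}M_0\|x-y\|.
\]
By \eqref{onestep}, $M_{j+1}\le e^{-\kappa}M_j+C(1+\sqrt{j+M_0}+e^{-\kappa j}M_0)$. Hence
\[
M_j\le C(1+j)e^{-\kappa j}M_0+C\big(1+\sqrt{j+M_0}\big).
\]
Fix $j_0\ge1$ such that the coefficient of $M_0$ in the first term is at most $1/4$. Then $[S_{j_0}^\delta g]\le\frac12[g]+C$ for all $g\in\cL$. Iterating, and using Proposition \ref{prop-dpp} (i) between multiples of $j_0$, we obtain \eqref{lip}.

\textbf{Step 3.} Let $t\le1$ and $[h]\le M':=M+C_*(1+M)$. In any strategy, replace $\zeta$ by its projection onto the ball of radius $R$, and put $I=\int_0^t(|\zeta|-R)^+dr$. The quadratic cost decreases by at least $RI/e$. By Lemma \ref{lem-state} (i), the other costs increase by at most $C(1+M')I$. So $S_t^\delta h=S_t^{\delta,R}h$ if $R\ge eC(1+M')$. By \eqref{lip} this applies to $h=S_j^\delta g$ for every $j$, and the semigroup property completes the proof.
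\end{proof}

We now reduce the problem to a compact set of paths. Fix $M\ge2C_*$, the corresponding $R$, and $K=\Lambda^{L+\|B\|R}$. By Lemma \ref{lem-state} (iv), for all $g,g'\in\cL$,
\begin{equation}\label{compare}
S_t^{\delta,R}g(x)-S_t^{\delta,R}g'(x)\le e^{-\delta t}\Big(P_t\max_K(g-g')+[g-g']\,e^{-\kappa t}\dist(x,K)\Big).
\end{equation}
In particular, if $[g],[g']\le M$, then
\begin{equation}\label{global}
\big|\overline{S_tg}(x)-\overline{S_tg'}(x)\big|\le P_t\osc_K(g-g')+2Me^{-\kappa t}\|x\|,\qquad x\in\Lambda.
\end{equation}

Let $\bY=\{g\in C(K):g(\oo)=0\}$ with the norm $|g|_\bY=\osc_Kg$. Let $Q\subset\bY$ be the set of its $M$-Lipschitz elements, which is compact and convex. Put
\[
\cY=L^2(\Omega,\sF_0;\bY),\qquad\cQ=\{g\in\cY:g\in Q\text{ a.s.}\}.
\]
Each $g\in\cQ$ has the extension $g^\circ(x)=\min_{y\in K}(g(y)+M\|x-y\|)$, which belongs to $\cL$ and satisfies $[g^\circ]\le M$. The restrictions $\overline g|_K$ with $g\in\cL$ are dense in $\cY$. By \eqref{compare}, the map $\overline g|_K\mapsto\overline{S_t^{0,R}g}|_K$ is well defined and extends by continuity to $\cY$. We obtain a semigroup $(\bS_t)_{t\ge0}$ on $\cY$ with three properties:
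\begin{enumerate}[label=(S\arabic*)]
\item $|\bS_tg-\bS_tg'|_\bY\le P_t|g-g'|_\bY$ a.s. In particular, $\bS_t$ is nonexpansive on $\cY$.
\item There is $t_*\ge0$ such that $\bS_t\cQ\subseteq\cQ$ for all $t\ge t_*$.
\item For each $g\in\cY$, the map $t\mapsto\bS_tg$ is continuous.
\end{enumerate}
Property (S1) follows from \eqref{compare}. Property (S2) follows from Proposition \ref{prop-lip} if $C_*e^{-\nu t_*}\le1/2$. For (S3), by (S1) it suffices to consider $t\to0$ and $g\in\cL$. If $\varpi$ is the modulus in Lemma \ref{lem-state} (iv), then $|S_t^{0,R}g(x)-P_t(g(x))|\le(L+R^2)t+[g]\varpi(t)$ on $K$. Hence $S_t^{0,R}g(x)\to g(x)$ in $L^2$ for each $x\in K$. The fields are equi-Lipschitz for $t\le1$ and $K$ is compact, so (S3) follows.

The next lemma takes us back from $K$ to the whole path space.

\begin{lem}\label{lem-ext}
Let $\pi:\bR\to\cQ$ satisfy $\bS_r\pi(t)=\pi(t+r)$ for $t\in\bR$ and $r\ge0$. Then there are $\hat\pi(t)\in\cL$ with $[\hat\pi(t)]\le M$, $\hat\pi(t)|_K=\pi(t)$ and $\overline{S_r\hat\pi(t)}=\hat\pi(t+r)$.
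\end{lem}

\begin{proof}
For $r\ge t_*$ put $v_r(t)=\overline{S_r\pi(t-r)^\circ}$. This field is $M$-Lipschitz and equals $\pi(t)$ on $K$. If $r'\ge r+t_*$, then $v_{r'}(t)=\overline{S_rv_{r'-r}(t-r)}$. So \eqref{global} gives $|v_r(t)-v_{r'}(t)|(x)\le2Me^{-\kappa r}\|x\|$. Thus $v_{r'}(t)$ has a limit $\hat\pi(t)$ as $r'\to\infty$, and $|v_r(t)-\hat\pi(t)|(x)\le2Me^{-\kappa r}\|x\|$. Trajectories from a given path with $|\zeta|\le R$ are uniformly bounded. We may therefore let $r\to\infty$ in $\overline{S_sv_r(t)}=v_{r+s}(t+s)$, which gives the last assertion.
\end{proof}

\subsection{Existence of the stationary solution}
The set $\cQ$ is not compact in general. The following lemma records what remains. In it, and in Propositions \ref{prop-fix} and \ref{prop-compact}, $Q$ may be any nonempty compact convex subset of any separable Banach space $\bY$.

\begin{lem}\label{lem-Q}
\begin{enumerate}[label=(\roman*)]
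\item Every chain of nonempty closed convex subsets of $\cQ$ has nonempty intersection. For every sequence $(g_i)$ in $\cQ$ there are $\tilde g_j\in\operatorname{conv}\{g_i:i\ge j\}$ that converge in $\cY$.
\item For every family $(g_\tau)$ in $\cQ$ and every $\eps>0$, there is a finite set $\Sigma$ of indices such that $E\min_{\sigma\in\Sigma}|g_\sigma-g_\tau|_\bY\le\eps$ for all $\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take a bounded linear injection of $\bY$ into $\ell^2$. Its inverse is uniformly continuous on the image of $Q$. Hence $\cQ$ is affinely homeomorphic to a bounded closed convex subset of the Hilbert space $L^2(\Omega,\sF_0;\ell^2)$. Both claims follow from weak compactness and Mazur's lemma.

(ii) Otherwise there are indices $\tau_j$ with $E\min_{i<j}|g_{\tau_i}-g_{\tau_j}|_\bY>\eps$ for all $j\ge2$. Since $Q$ is totally bounded, the minimum tends to $0$ for almost every $\omega$. This contradicts dominated convergence.
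\end{proof}

Fix a translation invariant mean $\LIM$ on the bounded functions on $[0,\infty)$. This is a positive linear functional such that $\LIM1=1$ and $\LIM_\tau q(\tau+r)=\LIM_\tau q(\tau)$ for all $r\ge0$. It exists because the semigroup $[0,\infty)$ is commutative \cite{Day}, and it agrees with the limit at infinity when that exists.

\begin{prop}\label{prop-fix}
A semigroup on $\cY$ satisfying {\rm(S1)} and {\rm(S2)} has a common fixed point in $\cQ$.
\end{prop}

The use of a minimal invariant set comes from Kirk \cite{Kirk}, and that of invariant means from Takahashi \cite{Tak}. The way in which the strict convexity of $L^2$ is combined with a property of the fibers is related to the theorem of Smith and Turett \cite{ST} on normal structure in Bochner spaces.

\begin{proof}
Consider the closed convex subsets of $\cY$ that meet $\cQ$ and are mapped into themselves by every $\bS_t$. The space $\cY$ is one of them. By Lemma \ref{lem-Q} (i) and Zorn's lemma there is a minimal one, $\cM$. Take $g\in\cM\cap\cQ$ and put $g_\tau=\bS_{t_*+\tau}g\in\cM\cap\cQ$. Define
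\[
\Psi(u)=\LIM_\tau E|u-g_\tau|_\bY^2,\qquad u\in\cY.
\]
This function is convex and continuous. By (S1) and translation invariance, $\Psi(\bS_tu)\le\Psi(u)$. So for each $u\in\cM\cap\cQ$, minimality gives $\{v\in\cM:\Psi(v)\le\Psi(u)\}=\cM$. Hence $\Psi$ is constant on the convex set $\cM\cap\cQ$.

For $u,u'\in\cM\cap\cQ$, the triangle inequality gives
\[
\Big|\frac{u+u'}2-g_\tau\Big|_\bY^2\le\frac12|u-g_\tau|_\bY^2+\frac12|u'-g_\tau|_\bY^2-\frac14\big(|u-g_\tau|_\bY-|u'-g_\tau|_\bY\big)^2.
\]
Applying $\LIM_\tau E$ and then the Cauchy-Schwarz inequality, we obtain
\begin{equation}\label{equidist}
\LIM_\tau E\,\Big||u-g_\tau|_\bY-|u'-g_\tau|_\bY\Big|=0.
\end{equation}
Let $\Sigma$ be as in Lemma \ref{lem-Q} (ii). Then
\[
|u-g_\tau|_\bY\le\min_{\sigma\in\Sigma}|g_\sigma-g_\tau|_\bY+\sum_{\sigma\in\Sigma}\Big||u-g_\tau|_\bY-|g_\sigma-g_\tau|_\bY\Big|.
\]
By \eqref{equidist} with $u'=g_\sigma$, we get $\LIM_\tau E|u-g_\tau|_\bY\le\eps$. Thus this quantity vanishes for every $u\in\cM\cap\cQ$, and by the triangle inequality $\cM\cap\cQ$ consists of one point $u$. By (S2), $\bS_tu=u$ for $t\ge t_*$. For any $t\ge0$ it follows that $\bS_tu=\bS_t\bS_{t_*}u=u$.
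\end{proof}

\begin{thm}\label{thm-exist}
Let $(\cA1)$ and $(\cA2)$ hold. Then \eqref{ergodic} has a stationary solution $(u,c)$ with $u(\oo)=0$ and $[u]\le2C_*$. For every $g\in\cL$, $x\in\Lambda$ and $T\ge0$,
\begin{equation}\label{bounded}
\Big|S_Tg(x)-E_0\int_0^Tc\circ\vt_t\,dt\Big|\le C_g(1+\|x\|)\quad\text{a.s.},
\end{equation}
where $C_g$ depends only on $[g]$, $\|g(\oo)\|_{L^\infty}$, $\kappa,L,\|B\|,\|F\|$. Consequently, along every sequence $T\to\infty$, $S_Tg(x)/T$ converges a.s.\ and in $L^2$ to the constant $\lambda=E[c]$.
\end{thm}

\begin{proof}
Take $M=2C_*$. Apply Proposition \ref{prop-fix}, and then the construction of Lemma \ref{lem-ext} to the constant orbit. We get $u\in\cL$ with $u(\oo)=0$, $[u]\le2C_*$ and $S_tu=u+a_t$, where $a_t=S_tu(\oo)$. By Proposition \ref{prop-dpp} (iii),
\[
a_{t+h}=a_t+P_ta_h.
\]
Trajectories from $\oo$ with $|\zeta|\le R$ satisfy $\|X_h\|\le Ch$, and therefore $|a_h|\le Ch$. Let $c\in L^\infty(\sF_0)$ be a weak limit in $L^2$ of $a_h/h$ along a sequence $h\to0$. Since $t\mapsto a_t$ is Lipschitz,
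\[
\int_0^tP_r\frac{a_h}h\,dr=\frac1h\int_0^t(a_{r+h}-a_r)\,dr\longrightarrow a_t\quad\text{in }L^2.
\]
Hence $a_t=\int_0^tP_rc\,dr=E_0\int_0^tc\circ\vt_r\,dr$, and $(u,c)$ is a stationary solution.

For \eqref{bounded}, take $M=2C_*\vee[g]$ and apply \eqref{compare} to the pairs $(g,u)$ and $(u,g)$. The last assertion follows from Birkhoff's theorem and conditional dominated convergence.
\end{proof}

\begin{rmk}
On each interval $[j,j+1]$, take $2^{-j}$-optimal strategies with $|\zeta|\le R$ for the terminal cost $u\circ\vt_{j+1}$, and join them as in the proof of Proposition \ref{prop-dpp} (iii). This gives one strategy on $[0,\infty)$ for which $E_0\int_0^T\ell\,dt\le S_T0(x)+C(1+\|x\|)$ for all $T$ and $\gamma$. So not knowing the horizon costs only a bounded amount.
\end{rmk}

\section{Long-time behavior}
\subsection{Compactness and almost periodicity}
The next result is where the information structure matters. It turns compactness for each $\omega$ into compactness in $L^2(\Omega)$.

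\begin{prop}\label{prop-compact}
Suppose that $\bigcap_t\sF_t$ is trivial, and let $(\bS_t)$ satisfy {\rm(S1)--(S3)}. Then for every $g\in\cQ$ the orbit $\{\bS_tg:t\ge0\}$ is relatively compact in $\cY$.
\end{prop}

\begin{proof}
Put $g_t=\bS_{t_*+t}g\in\cQ$ and $d(t,\tau)=|g_t-g_\tau|_\bY$. These variables are uniformly bounded.

\textbf{Step 1.} By (S1), $0\le d(t+r,\tau+r)\le P_rd(t,\tau)$. Hence
\[
\Psi(t)=\LIM_\tau E\,d(t,\tau)^2
\]
is nonincreasing, and $e(t):=\Psi(t)-\Psi(\infty)\to0$. By \eqref{Pt}, $P_rd$ and $E_{-r}d$ have the same law. Using orthogonality for the first term below, and $(b-a)^2\le b^2-a^2$ for $0\le a\le b$ for the second, we get
\begin{align*}
&E\big|d(t,\tau)-E_{-r}d(t,\tau)\big|^2+E\big|P_rd(t,\tau)-d(t+r,\tau+r)\big|^2\\
&\qquad\le E\,d(t,\tau)^2-E\,d(t+r,\tau+r)^2.
\end{align*}
The mean $\LIM_\tau$ of the right side is at most $e(t)$, for every $r\ge0$.

Fix $\eps>0$, put $\chi(s)=(1-s/(2\eps))^+$, and define
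\[
q(t)=\LIM_\tau E\chi(d(t,\tau)),\qquad q_r(t)=\LIM_\tau E\chi(E_{-r}d(t,\tau)).
\]
The preceding inequality shows that
\begin{equation}\label{qq}
|q(t)-q_r(t)|+|q_r(t)-q(t+r)|\le\sqrt{e(t)}/\eps,\qquad t,r\ge0.
\end{equation}
In particular, $q(t)$ has a limit as $t\to\infty$.

\textbf{Step 2.} Partition $Q$ into Borel sets $Q_1,\dots,Q_N$ of diameter at most $\eps$. By the Riesz theorem there are $p_i\in L^2$ such that $E[\eta p_i]=\LIM_\tau E[\eta1_{\{g_\tau\in Q_i\}}]$ for all $\eta\in L^2$. Clearly $\sum_ip_i=1$. Since $\chi\ge1/2$ on $[0,\eps]$,
\[
q(t)\ge\frac12\sum_{i=1}^NE\big[1_{\{g_t\in Q_i\}}p_i\big],\qquad\text{and so}\qquad q(\infty)=\LIM_tq(t)\ge\frac12\sum_{i=1}^NE[p_i^2]\ge\frac1{2N}.
\]
By \eqref{qq}, there is $t_\eps$ such that
\begin{equation}\label{qlow}
q_r(t)\ge\frac1{4N}\qquad\text{for all }t\ge t_\eps\text{ and all }r\ge0.
\end{equation}

\textbf{Step 3.} Suppose that $t_1,\dots,t_m\ge t_\eps$ and $E\,d(t_i,t_j)>4\eps$ for all $i\ne j$. Since $\bigcap_t\sF_t$ is trivial, backward martingale convergence shows that the events
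\[
\Omega_r=\{E_{-r}d(t_i,t_j)>4\eps\text{ for all }i\ne j\}
\]
satisfy $\bP(\Omega_r)\to1$ as $r\to\infty$. For each $\tau$, the triangle inequality shows that a.s.\ on $\Omega_r$ at most one index $i$ has $E_{-r}d(t_i,\tau)\le2\eps$. The event $\Omega_r$ does not depend on $\tau$. Thus, by \eqref{qlow},
\[
\frac m{4N}\le\sum_{i=1}^mq_r(t_i)\le1+m\,\bP(\Omega_r^c).
\]
Letting $r\to\infty$ gives $m\le4N$.

So $\{g_t:t\ge t_\eps\}$ is covered by finitely many balls of radius $4\eps$ in $L^1(\Omega;\bY)$. It is then covered by finitely many balls of radius $(4\eps\operatorname{diam}Q)^{1/2}$ in $\cY$. The rest of the orbit is relatively compact by (S3). As $\eps$ is arbitrary, the orbit is totally bounded.
\end{proof}

Recall that a continuous map $\pi$ from $\bR$ to a normed space is \emph{almost periodic} if its translates form a totally bounded set for the uniform norm on $\bR$.

\begin{thm}\label{thm-ap}
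Let $(\cA1)$ and $(\cA2)$ hold, and suppose that $\bigcap_t\sF_t$ is trivial, as in the Brownian environment. For every $g\in\cL$ there is a map $\hat\pi:\bR\to\cL$, almost periodic for $\|\cdot\|_*$ and with $\sup_t[\hat\pi(t)]<\infty$, such that $\overline{S_r\hat\pi(t)}=\hat\pi(t+r)$ for $t\in\bR$, $r\ge0$, and
\[
\lim_{T\to\infty}\big\|S_Tg-S_Tg(\oo)-\hat\pi(T)\big\|_*=0.
\]
The set $\{\overline{S_Tg}:T\in\mathbb N\}$ is relatively compact for $\|\cdot\|_*$, and so is the corresponding set along any sequence of horizons tending to infinity.
\end{thm}

\begin{proof}
Take $M=2C_*\vee[g]$ and $h=\overline g|_K\in\cQ$. By Proposition \ref{prop-compact} the orbit of $h$ is relatively compact, and we can argue as Dafermos and Slemrod \cite{DS} do. The set $\mathcal Z\subseteq\cQ$ of its limit points as $t\to\infty$ is compact, and $\bS_t\mathcal Z=\mathcal Z$. A nonexpansive map of a compact metric space onto itself is an isometry. So $(\bS_t)$ extends to a group of isometries of $\mathcal Z$.

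Choose $t_j\to\infty$ such that $\bS_{t_j}h$ converges and $r_j=t_{j+1}-t_j\to\infty$. Along a subsequence, $\bS_{r_j}h\to h^*\in\mathcal Z$, and along it
\[
\|\bS_{t_j}h^*-\bS_{t_j}h\|_\cY\le\|h^*-\bS_{r_j}h\|_\cY+\|\bS_{t_{j+1}}h-\bS_{t_j}h\|_\cY\longrightarrow0.
\]
Put $\pi(t)=\bS_th^*$ for $t\in\bR$. By nonexpansiveness, $\|\bS_th-\pi(t)\|_\cY\to0$ as $t\to\infty$.

Let $\hat\pi$ be given by Lemma \ref{lem-ext}. Apply \eqref{global} over a time $r$ to $\hat\pi(t+s-r)$ and $\hat\pi(t+s'-r)$, use the isometry, and let $r\to\infty$. This gives
\[
\sup_{t\in\bR}\|\hat\pi(t+s)-\hat\pi(t+s')\|_*\le\|\pi(s)-\pi(s')\|_\cY.
\]
Since $\pi$ is continuous with values in a compact set, $\hat\pi$ is almost periodic. For $T\ge2t_*$, \eqref{global} also gives
\[
\|\overline{S_Tg}-\hat\pi(T)\|_*\le\|\bS_{T/2}h-\pi(T/2)\|_\cY+2Me^{-\kappa T/2}\longrightarrow0.
\]
The last assertion follows, because $\hat\pi$ has totally bounded range and the $M$-Lipschitz fields vanishing at $\oo$ form a complete set for $\|\cdot\|_*$.
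\end{proof}

\begin{exam}\label{ex-rot}
Take the control case with $\bV=\bH=\mathbb C\cong\bR^2$, $A=-1$, $\kappa=1$ and $n=0$. Let $\beta=v\in U=\{|v|\le\sqrt2\}$ and
\[
f(x,v)=5\wedge\Big(|v-(1+i)x(0)|+\big||x(0)|-1\big|\Big).
\]
The disc $|X|\le\sqrt2$ is invariant, and in it $\ell=|X'-iX|+\big||X|-1\big|$. If $|x(0)|=1$, the rotation $X(t)=e^{it}x(0)$ has zero running cost, and every trajectory satisfies $|X(T)-e^{iT}x(0)|\le\int_0^T\ell\,dt$. So for $g(x)=\operatorname{Re}x(0)$ we have
\[
S_Tg(x)=\operatorname{Re}\big(e^{iT}x(0)\big)\qquad\text{whenever }|x(0)|=1.
\]
Thus almost periodicity cannot be improved to convergence in Theorem \ref{thm-ap}.

Now take the shift of a real Wiener process, but with $\sF_0=\sF$. Let $g(x)=\sigma\operatorname{Re}x(0)$, where $\sigma=\operatorname{sign}W(-1)$. For the constant path $x=1$, the same argument gives
\[
S_Tg(x)-S_Tg(-x)=2(\sigma\circ\vt_T)\cos T.
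\]
At the times $T=2\pi j$ these variables are independent and equal to $\pm2$ with equal probability. So the normalized orbit is not relatively compact, and the hypothesis on $\bigcap_t\sF_t$ cannot be dropped.
\end{exam}

\subsection{The vanishing discount limit}
In the control case, define for $\delta\in(0,1]$
\[
u_\delta(x)=\essinf_{\theta,\zeta}E_0\int_0^\infty e^{-\delta t}\ell(t)\,dt,
\]
where $\zeta$ is locally square integrable. The proof of the next theorem follows the two inequalities of \cite{DFIZ}. Those authors use compactness to pass to Mather measures. We use instead an explicit comparison of two discount rates, together with convex combinations.

\begin{thm}\label{thm-disc}
Let $(\cA1)$ and $(\cA2)$ hold in the control case, and let $c$ be as in Theorem \ref{thm-exist}. Then there is $w\in\cL$ such that $(w,c)$ is a stationary solution and
\[
\lim_{\delta\to0}\Big\|u_\delta-E_0\int_0^\infty e^{-\delta t}c\circ\vt_t\,dt-w\Big\|_*=0.
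\]
In particular, $u_\delta-u_\delta(\oo)\to\overline w$ for $\|\cdot\|_*$.
\end{thm}

\begin{proof}
Take $M=2C_*$. We have $|u_\delta-S_T^\delta0|\le Le^{-\delta T}/\delta$, and the same bound holds under the constraint $|\zeta|\le R$. By Proposition \ref{prop-lip}, the constraint does not change $u_\delta$; moreover $[u_\delta]\le M$ and $S_t^{\delta,R}u_\delta=u_\delta$. We impose the constraint from now on.

Let $\tilde\ell(t)=\ell(t)-c\circ\vt_t$, which is bounded, and let $\tilde S_t^\delta$ be the operator $S_t^{\delta,R}$ with running cost $\tilde\ell$. Put $w_\delta=u_\delta-E_0\int_0^\infty e^{-\delta t}c\circ\vt_t\,dt$. Then $\tilde S_t^\delta w_\delta=w_\delta$ and $\tilde S_t^0u=u$. For the seminorm $\esssup\max_K|\cdot|$, the map $\tilde S_1^\delta$ contracts by the factor $e^{-\delta}$, and $\tilde S_1^\delta u-\tilde S_1^0u$ is at most $C\delta$. Hence
\begin{equation}\label{wbound}
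\max_K|w_\delta|\le C\quad\text{a.s., for all }\delta\in(0,1].
\end{equation}

Call $w\in L^2(\Omega,\sF_0;C(K))$ a \emph{convex limit} along $\delta_i\to0$ if it is the limit of some $\tilde w_j\in\operatorname{conv}\{w_{\delta_i}|_K:i\ge j\}$. By \eqref{wbound} and Lemma \ref{lem-Q} (i), a convex limit exists along every such sequence.

\textbf{Step 1.} We show that every convex limit $w$ satisfies
\begin{equation}\label{onesided}
\lim_{\delta\to0}E\big(w(x)-w_\delta(x)\big)^+=0,\qquad x\in K.
\end{equation}
Fix $x\in K$ and $\delta$, and let $\Omega'=\{w(x)>w_\delta(x)\}\in\sF_0$. Pasting as in Proposition \ref{prop-dpp} (ii), choose a control with $E_0\int_0^\infty e^{-\delta t}\tilde\ell\,dt\le w_\delta(x)+\delta$. Its trajectory $X$ stays in $K$. For a field $h$ on $K$, put
\[
a(t)=E[1_{\Omega'}\tilde\ell(t)],\qquad m_t(h)=E[1_{\Omega'}(h\circ\vt_t)(X_t)],\qquad\mu(h)=\int_0^\infty\delta e^{-\delta t}m_t(h)\,dt.
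\]
The functionals $m_t$ and $\mu$ are linear. By stationarity they are bounded by $E\max_K|h|$, independently of $\delta$ and of the control.

For every $\eps\in(0,1]$, Proposition \ref{prop-dpp} (iv) gives
\begin{equation}\label{subopt}
m_s(w_\eps)\le\int_s^te^{-\eps(r-s)}a(r)\,dr+e^{-\eps(t-s)}m_t(w_\eps),\qquad0\le s\le t.
\end{equation}
Take $s=0$ and $\eps=\delta_i$. For fixed $t$, dropping the exponentials causes an error $O(\delta_i)$. Passing to the convex limit, we get $m_0(w)\le\int_0^ta\,dr+m_t(w)$. Integration against $\delta e^{-\delta t}dt$ and the choice of the control yield
\begin{equation}\label{first}
E\big(w(x)-w_\delta(x)\big)^+\le\delta+\mu(w).
\end{equation}
Next let $\eps>\delta$, let $t\to\infty$ in \eqref{subopt}, and integrate against $\delta e^{-\delta s}ds$. This gives
\begin{equation}\label{second}
\mu(w_\eps)\le\frac\delta{\eps-\delta}\int_0^\infty\big(e^{-\delta r}-e^{-\eps r}\big)a(r)\,dr\le\frac{C\delta}{\eps-\delta}.
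\end{equation}
The last step uses \eqref{wbound} together with $\int_0^\infty e^{-\delta r}a\,dr\le m_0(w_\delta)+\delta$ and $\int_0^\infty e^{-\eps r}a\,dr\ge m_0(w_\eps)$.

Each $\tilde w_j$ involves only finitely many rates $\eps$. So \eqref{first} and \eqref{second} give
\[
\limsup_{\delta\to0}E\big(w(x)-w_\delta(x)\big)^+\le E\max_K|w-\tilde w_j|.
\]
Letting $j\to\infty$ proves \eqref{onesided}.

\textbf{Step 2.} If $w'$ is another convex limit, then \eqref{onesided} and the convexity of the positive part give $w\le w'$. By symmetry, all convex limits equal $w$. Since every sequence $\delta_i\to0$ has a convex limit, $Ew_\delta(x)\to Ew(x)$ for each $x\in K$. With \eqref{onesided} this gives $E|w_\delta(x)-w(x)|\to0$. The fields are bounded and equi-Lipschitz on the compact set $K$, so $w_\delta\to w$ in $L^2(\Omega;C(K))$.

By \eqref{wbound}, $|\tilde S_t^\delta w_\delta-\tilde S_t^0w_\delta|(x)\le C_t\delta(1+\|x\|)$ on $\Lambda$, where $C_t$ also depends on $t$. By \eqref{compare} we can pass to the limit and get $\tilde S_t^0w=w$ on $K$. Extend $\overline w$ to $\Lambda$ by Lemma \ref{lem-ext}, add $w(\oo)$, and call the result $w$ again. Then $S_tw-w$ does not depend on $x$, and on $K$ it equals $E_0\int_0^tc\circ\vt_r\,dr$. So $(w,c)$ is a stationary solution. Finally, by \eqref{compare},
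\[
|w_\delta-w|(x)\le P_t\max_K|w_\delta-w|+2Me^{-\kappa t}\|x\|+C_t\delta(1+\|x\|).
\]
Let $\delta\to0$ and then $t\to\infty$.
\end{proof}

\begin{rmk}
The restriction to the control case is natural. For nonconvex Hamiltonians the discounted solutions may fail to converge even in the deterministic finite dimensional setting \cite{Zil}.
\end{rmk}

\section{Generic uniqueness}
In this section we consider the control case in the Brownian environment. Let $\cP$ be the Banach space of bounded fields $\phi\in\cL$, with norm $\esssup\sup_\Lambda|\phi|+[\phi]$. If $f$ is replaced by $f+\phi$, then $(\cA1)$ holds with a larger $L$, and $(\cA2)$ is unchanged. Let $\lambda(\phi)$ be the resulting constant of Theorem \ref{thm-exist}. As a limit of average costs, it is $1$-Lipschitz in $\phi$. For an $\sF_0$-measurable $\xi:\Omega\to\Lambda$, put $\phi_\xi(x)=1\wedge\|x-\xi\|$.

\subsection{An approximation lemma}
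The next lemma says that one can stay close to a stationary adapted process at almost no extra cost.

\begin{lem}\label{lem-clock}
For every $\phi\in\cP$ and $\eps>0$ there is an $\sF_0$-measurable $\xi:\Omega\to\Lambda$ such that $\lambda(\phi+\phi_\xi)<\lambda(\phi)+\eps$.
\end{lem}

\begin{proof}
Absorb $\phi$ into $f$, and write $\lambda=\lambda(0)$. The constants below do not depend on $\xi$, because the norm of $\phi_\xi$ is at most $2$.

\textbf{Step 1.} Let $N\ge2$ and $T=N^2$. By \eqref{bounded} and Proposition \ref{prop-lip}, there is a control on $[0,N]$ whose trajectory $X^*$ from $\oo$ and cost $I=\int_0^N\ell\,dt$ satisfy
\[
\|X^*_s\|\le C,\qquad|I|\le CN,\qquad EI\le\lambda N+C.
\]
Put $Z(s,\omega)=X_s^*(\vt_{-s}\omega)$ for $s\in[0,N)$, and extend $Z$ to be $N$-periodic in $s$. It is jointly measurable, and each $Z(s)$ is $\sF_0$-measurable. Define
\[
D(b,\omega)=\frac1N\int_0^N1\wedge\|Z(s+b,\omega)-Z(s,\omega)\|\,ds.
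\]
Translation is continuous in $L^1$, so $D$ is continuous in $b$. By dominated convergence we can choose $h\in(0,1/N]$ with $E\sup_{|b|\le h}D(b)\le1/N$.

\textbf{Step 2.} We construct an approximate clock. This is an $\sF_0$-measurable variable $\varphi$ with finitely many values in $\bR/N\bZ$, such that
\begin{equation}\label{clock}
\bP\big(\dist(\varphi\circ\vt_r,\varphi+r)>h\big)\le h,\qquad0\le r\le T.
\end{equation}
Let $z=\rho-2\pi i/N$ with $\rho\in(0,1]$, and let $Y=\int_{-\infty}^0e^{zs}dW^1(s)$. Then
\[
Y\circ\vt_r=e^{-\rho r}e^{2\pi ir/N}\Big(Y+\int_0^re^{zs}dW^1(s)\Big).
\]
As $\rho\to0$, the variance of the Gaussian variable $\operatorname{Re}Y$ tends to infinity, so $|Y|\to\infty$ in probability. The last integral stays bounded in $L^2$, uniformly in $r\le T$. Hence, for small $\rho$, we obtain \eqref{clock} by rounding $\frac N{2\pi}\arg Y$ to a finite grid of mesh at most $h/4$.

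\textbf{Step 3.} Given $\xi$, let $V$ be the value function on $[0,T]$ with $f+\phi_\xi$ in place of $f$ and zero terminal cost. By \eqref{lip}, $[V(t,\cdot)]\le C$. Using the shifted control of Step 1 on $[t,t+N]\subseteq[0,T]$, we get
\[
V(t,\oo)\le E_t\Big[I\circ\vt_t+\int_t^{t+N}\big(1\wedge\|Z(r-t)-\xi\|\big)\circ\vt_r\,dr+V(t+N,\oo)\Big]+C.
\]
Using $\zeta=0$, we also get $V(t,\oo)\le E_tV(t',\oo)+C(1+t'-t)$ for $t\le t'\le T$. For $b\in\bR/N\bZ$, apply the first inequality at all the times in $\mathcal T_b=\{t\in[0,T-N]:t+b\in N\bZ\}$, and the second on the two remaining intervals. Since there are at most $N$ blocks,
\[
V(0,\oo)\le E_0\Big[\sum_{t\in\mathcal T_b}I(\vt_t\omega)+\int_0^T1\wedge\|Z(r+b,\vt_r\omega)-\xi(\vt_r\omega)\|\,dr\Big]+CN.
\]
This remains true when $b=b(\omega)$ is $\sF_0$-measurable with finitely many values.

For $s\in[0,N)$ take $b=s+\varphi(\omega)$ and $\xi^s(\omega)=Z(s+\varphi(\omega),\omega)$. Let $G(s)$ be the expectation of the bracket with these choices. By \eqref{bounded}, $T\lambda(\phi_{\xi^s})\le G(s)+CN$. By Fubini's theorem, \eqref{clock} and the choice of $h$,
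\begin{align*}
\frac1N\int_0^NG(s)\,ds&=\frac{T-N}N\,EI+\int_0^TE\,D\big(r+\varphi(\omega)-\varphi(\vt_r\omega),\vt_r\omega\big)\,dr\\
&\le\frac{T-N}N(\lambda N+C)+\frac{2T}N\le\lambda T+CN.
\end{align*}
So $\lambda(\phi_{\xi^s})\le\lambda+C/N$ for some $s$. It remains to take $N$ large.
\end{proof}

\subsection{Uniqueness and the turnpike}
\begin{thm}\label{thm-gen}
Let $(\cA1)$ and $(\cA2)$ hold in the control case, in the Brownian environment. There is a dense $G_\delta$ subset of $\cP$ such that, for every $\phi$ in it, the problem with $f+\phi$ in place of $f$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item There is an $\sF_0$-measurable $\xi:\Omega\to\Lambda$ such that, for every $x\in\Lambda$ and every family of controls on $[0,T]$ with $E\int_0^T\ell\,dt\le\lambda(\phi)T+o(T)$, the trajectories $X^T$ from $x$ satisfy
\[
\lim_{T\to\infty}\frac1T\int_0^TE\big[1\wedge\|X_t^T-\xi\circ\vt_t\|\big]dt=0.
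\]
\item There is exactly one stationary solution $(u,c)$ with $u(\oo)=0$, and for every $g\in\cL$,
\[
\lim_{T\to\infty}\|S_Tg-S_Tg(\oo)-u\|_*=0.
\]
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Step 1.} For $m\ge1$, let $\cO_m$ be the set of $\phi\in\cP$ for which there are $\eta>0$ and an $\sF_0$-measurable $\xi$ with
\begin{equation}\label{Om}
\lambda(\phi)-\lambda(\phi-\eta\phi_\xi)<\eta/m.
\end{equation}
It is open, since $\lambda$ is continuous. Given $\phi_0\in\cP$ and $\eta\in(0,1]$, Lemma \ref{lem-clock} provides $\xi$ with
\[
\lambda(\phi_0+\eta\phi_\xi)\le\lambda(\phi_0+\phi_\xi)<\lambda(\phi_0)+\eta/m.
\]
So $\phi_0+\eta\phi_\xi\in\cO_m$, and $\cO_m$ is dense. By Baire's theorem, $\bigcap_m\cO_m$ is a dense $G_\delta$ set. Fix $\phi$ in it, and let $\eta_m,\xi_m$ satisfy \eqref{Om}.

For controls as in (i), apply \eqref{bounded} to the potential $\phi-\eta_m\phi_{\xi_m}$. This gives
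\[
\lambda(\phi-\eta_m\phi_{\xi_m})T-O(1)\le\lambda(\phi)T+o(T)-\eta_m\int_0^TE\big[1\wedge\|X_t^T-\xi_m\circ\vt_t\|\big]dt.
\]
Hence the upper limit of $T^{-1}$ times the last integral is at most $1/m$. Such controls exist by \eqref{bounded}. So the triangle inequality and stationarity give $E[1\wedge\|\xi_m-\xi_{m'}\|]\le1/m+1/m'$. The limit $\xi$ of $\xi_m$ in probability satisfies (i).

\textbf{Step 2.} Let $g,g'\in\cL$, take $M=2C_*\vee[g]\vee[g']$, and fix $x,y\in K$. Choose $T^{-1}$-optimal controls with $|\zeta|\le R$ for $S_Tg(x)$ and for $S_Tg'(y)$, and let $X$ and $Y$ be their trajectories. They stay in $K$, where $g$ and $g'$ are bounded. So by \eqref{bounded}, (i) applies to both, and
\[
\frac1T\int_0^TE\|X_t-Y_t\|\,dt\longrightarrow0.
\]
Write $V(t)=S_{t,T}(g\circ\vt_T)$, $V'(t)=S_{t,T}(g'\circ\vt_T)$ and $\Delta_t=V'(t)-V(t)$. By Proposition \ref{prop-dpp} (iii) and (iv), along $X$ we have
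\[
V'(0,x)\le E_0\Big[\int_0^t\ell\,dr+V'(t,X_t)\Big],\qquad E_0\Big[\int_0^t\ell\,dr+V(t,X_t)\Big]\le V(0,x)+\frac1T.
\]
Thus $\Delta_0(x)\le E_0\Delta_t(X_t)+1/T$. In the same way, $\Delta_0(y)\ge E_0\Delta_t(Y_t)-1/T$. By \eqref{lip}, $[\Delta_t]\le2C_*(1+M)$. Subtracting and averaging over $t\in[0,T]$, we get
\[
E\big(\Delta_0(x)-\Delta_0(y)\big)^+\le\frac{2C_*(1+M)}T\int_0^TE\|X_t-Y_t\|\,dt+\frac2T\longrightarrow0.
\]
As $K$ is compact and $[\Delta_0]$ is bounded, $\osc_K(S_Tg-S_Tg')\to0$ in $L^2$. Applying \eqref{global} to $S_{T/2}g$ and $S_{T/2}g'$ gives $\|\overline{S_Tg}-\overline{S_Tg'}\|_*\to0$.

If $(u,c)$ is any stationary solution with $u(\oo)=0$, then $\overline{S_Tu}=u$. Taking $g'=u$ proves the convergence in (ii) and the uniqueness of $u$. Finally, $c=\lim_{t\to0}S_tu(\oo)/t$ in $L^2$, so $c$ is unique as well.
\end{proof}

\begin{rmk}
The potentials must be allowed to be random. In Example \ref{ex-rot}, (i) fails for every deterministic $\phi$ with $\sup|\phi|<1/2$. Indeed, nearly optimal controls can then be chosen deterministic, so (i) would force $\xi$ to be constant. A trajectory in the invariant disc that stays near $z=\xi(0)$ on average has long-run cost at least $|z|+\big||z|-1\big|-\sup|\phi|>1/2$. The rotation costs less than $1/2$.
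\end{rmk}

\section{Appendix}
\subsection{Proof of Lemma \ref{lem-state}}
\begin{proof}
Let $s=0$ and $z=Y-X$. Assertion (i) follows from \eqref{basic} and Gronwall's inequality, and (ii) from \eqref{basic} and $|\beta|\le L$.

In (iii), the closed loop equation for $Y$ has Lipschitz coefficients and is well posed. We have $z'=(A-BF)z+h$ with $|h(r)|\le L_0\|z_r\|$. By $(\cA2)$, $\|e^{r(A-BF)}\|\le e^{-(L_0+\kappa)r}$. The function $m(t)=e^{\kappa t}\|z_t\|=\sup_{r\le t}e^{\kappa r}|z(r)|$ is nondecreasing. For $0\le r\le t$,
\[
e^{\kappa r}|z(r)|\le e^{-L_0r}m(0)+\int_0^re^{-L_0(r-q)}L_0m(q)\,dq\le e^{-L_0t}m(0)+(1-e^{-L_0t})m(t).
\]
The right side is at least $m(0)$, so it bounds $m(t)$. This gives $m(t)\le m(0)$, which is (iii).

For (iv), paths in $\Lambda^k$ satisfy $|x(r)|\le k/\kappa$ and $|x(r)-e^{\eps A}x(r-\eps)|\le k\eps$. Since $e^{\eps A}$ is compact, all their values lie in one compact subset of $\bH$. On that set $e^{\eps A}$ tends to the identity uniformly as $\eps\to0$, which gives a common modulus of continuity. By the Arzel\`a-Ascoli theorem and the weight in the norm, $\Lambda^k$ is relatively compact. It is closed by weak-$*$ compactness of the set of admissible $h$.

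Finally, let $h=\beta+B\zeta$, evaluated along $X$, so that $|h|\le k$. For $y\in\Lambda^k$, let $Y$ solve $Y'=AY+h$ with $Y_0=y$. Then $Y_t\in\Lambda^k$, and $\|X_t-Y_t\|\le e^{-\kappa t}\|x-y\|$ by \eqref{basic}.
\end{proof}

\subsection{Proof of Proposition \ref{prop-dpp}}
\begin{proof}
The argument is the usual one for values defined by essential bounds; compare \cite{BL,QZ}. We omit the superscripts $\delta,R$.

(i) By Lemma \ref{lem-state} (i), for fixed controls the total cost is Lipschitz in the initial path for each $\omega$, with constant $e^{L(t-s)}(1+[g])$. So $S_{s,t}g$ has this Lipschitz constant a.s.\ on a countable dense set, and we extend it by continuity. The value at $\oo$ is bounded above, as one sees by taking $\zeta=0$. It is bounded below by \eqref{basic} and Young's inequality.

(ii) An essential infimum is an infimum over a countable subfamily. So there are strategies $\alpha_i$ and a partition $(\Omega_i)\subset\sF_s$ such that $\esssup_\gamma J(x;\alpha_i,\gamma)\le S_{s,t}g(x)+\eps$ on $\Omega_i$. Put $\alpha[\gamma]=\alpha_i[\gamma]$ on $\Omega_i$. This is a strategy, and it is $\eps$-optimal because \eqref{state} is solved for each $\omega$ separately. For the second claim, paste controls $\gamma_i$ in the same way. The definition of a strategy gives $\alpha[\gamma]=\alpha[\gamma_i]$ on the set where $\gamma=\gamma_i$.

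(iii) Put $g_1=S_{r,t}g$. Take a countable Borel partition $(D_i)$ of $\Lambda$ into nonempty sets of diameter at most $\eps$, and points $x_i\in D_i$. Below, $C$ depends also on $t-s$ and $[g]$.

Let $\alpha_0$ be $\eps$-optimal for $S_{s,r}g_1(x)$, and let $\alpha_i$ be $\eps$-optimal for $S_{r,t}g(x_i)$. Use $\alpha_0$ until time $r$. After that, on the event $\{X_r\in D_i\}$, apply $\alpha_i$ to the restriction of $\gamma$ to $[r,t]$. This is a strategy on $[s,t]$. By the Lipschitz bounds in (i), its cost is at most $S_{s,r}g_1(x)+C\eps$ for every $\gamma$. Hence $S_{s,t}g\le S_{s,r}g_1$.

Conversely, let $\alpha$ be a strategy on $[s,t]$. It restricts to a strategy on $[s,r]$. By (ii), some $\gamma_0$ on $[s,r]$ makes the cost with terminal value $g_1$ at least $S_{s,r}g_1(x)-\eps$. With $\gamma_0$ fixed on $[s,r]$, $\alpha$ induces a strategy on $[r,t]$. Against it, some $\gamma_i$ makes the cost from $x_i$ at least $g_1(x_i)-\eps$. Continue $\gamma_0$ by $\gamma_i$ on $\{X_r\in D_i\}$. The resulting $\gamma$ satisfies $J(x;\alpha,\gamma)\ge S_{s,r}g_1(x)-C\eps$. This proves the reverse inequality.

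Composition with $\vt_s$, together with a time shift by $s$, maps the controls and strategies on $[0,t-s]$ bijectively onto those on $[s,t]$. It transforms trajectories and conditional costs in the same way. This gives the second identity, and hence the semigroup property. The last identity is immediate from the definition.

(iv) For a deterministic path in place of $X_s$, this is the definition. It extends to $\sF_s$-measurable paths with countably many values by restriction to each value, and to $X_s$ by the Lipschitz bounds in (i).
\end{proof}

\end{document}
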